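# A Short Proof of the Oracle Inequality for Predictive Representations of Events

Claude

*Autonomous unpublished manuscript*

**This paper gives a short, self-contained proof of the theorem behind the Fast Feature Field (F³) of Das, Daniilidis and Chaudhari. The theorem bounds the error of predicting a future signal from a thresholded past signal when the basis and the dynamics are fitted together. The original proof uses the best-basis theorem of Donoho and Johnstone, a uniform bound on a Gaussian process, and three auxiliary estimators. Ours uses none of these. It needs only a Gaussian tail bound, two Gaussian integrals, and the triangle inequality. The key observation is that the oracle risks already dominate all the noise in the future observation. The proof covers every value of the parameters allowed in the theorem and gives explicit constants.**

## 1 Introduction

Donoho and Johnstone showed that thresholding a noisy signal works nearly as well as consulting an oracle that knows which coefficients are large [1]. They extended this to the case where the basis must be chosen from a library [2]. Das, Daniilidis and Chaudhari brought the idea to event cameras [3]. Their estimator thresholds past events and selects the basis, together with a linear operator, by how well the result predicts future events. Their Theorem 1 compares it with an oracle for the denoising and the dynamics, and motivates the training objective of F³.

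The proof in [3], the only one we know of, is indirect. It first analyzes a different estimator, which denoises and then regresses, and afterwards transfers the bound to the joint estimator. Both stages must control the correlation between the noise and a prediction fitted to that noise. We show that this correlation need not be studied at all.

**Contributions of this paper**

- We prove the theorem in three short steps, without using any earlier oracle inequality.
- We obtain explicit constants that do not depend on the threshold parameter. For a library with $M$ elements, the failure probability improves from $ce/M$, with $c>10$, to $3/M$.
- Our proof uses the Gaussian noise that the model of [3] places in the dynamics. We show separately that this is unavoidable: without that noise, the inequality holds for large thresholds but is false over the full stated range.

## 2 Results

### 2.1 Signals, estimator and oracles

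We work in the setting of [3, Secs. 2.2 and S.1]. Signals on a window of $n$ voxels are vectors in $\mathbb R^n$. The past statistic $\xi^-$ and the true dynamics $A_0$ are fixed. The future statistic $\xi^+$ and the observed events $e^\pm$ are

$$
\xi^+=A_0\xi^-+\zeta,\qquad e^-=\xi^-+\nu^-,\qquad e^+=\xi^++\nu^+, \tag{1}
$$

where each of $\zeta,\nu^-,\nu^+$ has law $N(0,I_n)$. We do not need the three to be independent.

The library $\mathcal L$ is a finite set of orthonormal bases of $\mathbb R^n$. We call their elements *atoms*, and write $M\ge n$ for the number of distinct atoms. Put

$$
\Lambda=\lambda^2\big(1+\sqrt{2\log M}\big)^2,\qquad \lambda>8 .
$$

Let $N(v)$ be the least number of nonzero coefficients of $v$ in a basis of $\mathcal L$. The two assumptions on dynamics operators are

$$
\|A\|\le a,\qquad N(Av)\le s\,N(v)\quad\text{for all }v. \tag{2}
$$

Operators range over a fixed nonempty closed set $\mathcal A$ of matrices satisfying Eqn. 2, for instance all of them. Enlarging $a$ and $s$ if necessary, we take $a,s\ge1$.

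**The estimator.** For $\mathcal B\in\mathcal L$, hard thresholding gives

$$
x_{\mathcal B}=\sum_{\varphi\in\mathcal B:\ |\langle e^-,\varphi\rangle|>\sqrt\Lambda}\langle e^-,\varphi\rangle\,\varphi .
$$

Let $k_{\mathcal B}$ be the number of terms in this sum. The pair $(\hat A,\hat{\mathcal B})$ is any minimizer over $\mathcal A\times\mathcal L$ of

$$
J(A,\mathcal B)=\|e^+-Ax_{\mathcal B}\|^2+\Lambda k_{\mathcal B}, \tag{3}
$$

and $\hat\xi^-=x_{\hat{\mathcal B}}$.

**The oracles.** The ideal denoising risk is

$$
R_{\rm den}=\min_{\mathcal B\in\mathcal L}\ \sum_{\varphi\in\mathcal B}\min\big(\langle\xi^-,\varphi\rangle^2,1\big).
$$

Let $\mathcal B^*$ attain it, and let $S=\{\varphi\in\mathcal B^*:|\langle\xi^-,\varphi\rangle|>1\}$. The denoising oracle keeps the observed coefficients in $S$. The dynamics oracle regresses the true future on the result:

$$
\xi^*=\sum_{\varphi\in S}\langle e^-,\varphi\rangle\,\varphi,\qquad
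R_{\rm dyn}=\min_{A\in\mathcal A}\|\xi^+-A\xi^*\|^2=\|\xi^+-A^*\xi^*\|^2 .
$$

### 2.2 The oracle inequality for joint denoising and prediction

The following is Theorem 1 of [3] with explicit constants.

**Theorem 1.** *For every $\lambda>8$ and all $a,s\ge1$, with probability at least $1-3/M$,*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le 22\,R_{\rm dyn}+(6a^2+s)\,\Lambda R_{\rm den}.
$$

The proof is in Sec. S.1. It compares the minimizer directly with the pair $(A^*,\mathcal B^*)$. Doing this by the triangle inequality costs the whole noise energy $\|\nu^+\|^2\approx n$, which looks too expensive. But $\xi^+$ contains the white noise $\zeta$, which is as large as $\nu^+$ and has no good sparse approximation. An oracle that uses few atoms therefore has $R_{\rm dyn}$ of order at least $n$. An oracle that uses many has $s\Lambda R_{\rm den}$ of order at least $n$. In both cases the right-hand side covers the cost.

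**The range of the operators.** The minimizations in [3] do not display a range for $A$, but the proof there applies Eqn. 2 to the fitted operators. The set $\mathcal A$ makes this explicit. Some restriction is necessary. Suppose both minimizations ran over all matrices, and take a single basis and $\xi^-=2\sqrt\Lambda\,\varphi$ for an atom $\varphi$. With high probability we would have $R_{\rm dyn}=0$, $R_{\rm den}=1$ and $\hat A\hat\xi^-=e^+$, so the error would be about $n\gg\Lambda$.

Our proof uses only that $A^*$ satisfies Eqn. 2 and that $J(\hat A,\hat{\mathcal B})\le J(A^*,\mathcal B^*)$. Theorem 1 therefore also holds if Eqn. 3 is minimized over all matrices and only the oracle is restricted.

### 2.3 The full theorem needs the noise in the dynamics

The next two results are not used to prove Theorem 1. They explain why its proof uses $\zeta$. First, the law of $\zeta$ is irrelevant when the threshold is large compared with $s$.

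**Proposition 2.** *Let $\zeta$ in Eqn. 1 be arbitrary, and suppose that $\lambda>8$ also satisfies $\lambda^2\ge24s$. With probability at least $1-2/M$,*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\le 6R_{\rm dyn}+6a^2\Lambda R_{\rm den}.
$$

Second, when $\zeta=0$, a condition of this order is necessary.

**Proposition 3.** *Fix $\lambda>8$ and integers $s\ge6\lambda^2$ and $q\ge1$. Let $\mathcal A$ consist of all matrices satisfying Eqn. 2 with $a=\sqrt s$, and set $A_0=0$ and $\zeta=0$. For all large $n$ there are a library of two bases and a signal $\xi^-$ such that $R_{\rm dyn}=0$, $R_{\rm den}\le1$ and, with probability tending to one as $n\to\infty$,*

$$
\|\xi^+-\hat A\hat\xi^-\|^2\ge q\Lambda/s .
$$

Sec. S.2 proves both. Since $q$ is arbitrary, no constants depending only on $a,s,\lambda$ make the inequality true for $\zeta=0$. Thus an argument that would apply equally to $\zeta=0$ cannot prove the full theorem.

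## 3 Discussion and Related Work

**The original proof.** The model, the estimator and the inequality are due to Das, Daniilidis and Chaudhari [3]. Their proof places three auxiliary estimators between the minimizer and the oracle. It invokes the main theorem of [2], and adapts a lemma of [2] to bound a supremum $W$ of noise correlations by $W(k_1,k_2)\le2\sqrt{k_1k_2}/\lambda$.

Its last step bounds a complexity $D$ by an expression containing $2W(4D,sD)\le 8\sqrt s\,D/\lambda$. This term can be absorbed only when $\lambda^2>64s$, and the resulting constants depend on $\lambda$. Proposition 2 already covers that range. The proof of Theorem 1 needs no relation between $\lambda$ and $s$.

**Thresholding and model selection.** Our ingredients are classical. The fact that a threshold above the largest noise coefficient removes every small coefficient goes back to [1, 4]. Counting the subspaces spanned by a few atoms is standard in penalized model selection [2, 5]. Limits on the sparse approximation of Gaussian vectors are familiar from rate-distortion theory [6, 7]. What we add is the use of such a limit to bound the observation noise by the oracle risks, together with a direct comparison in the oracle's basis.

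Proposition 2 combines that comparison with the usual argument of Birgé and Massart [5]; see [8, Lemma S.6.1] for a recent version of their argument. Proposition 3 is an instance of the overfitting caused by too small a penalty, studied in [9].

**Limitations and directions for future work.** The proof exposes a weakness of the theorem itself. By Eqn. S2 below, simply reporting $e^+$ satisfies the same bound up to an additive $\Lambda/16$. With unit-variance $\zeta$, the inequality therefore does not show that the fitted prediction improves on the raw future observation. Proposition 2 is more informative when $\zeta$ is small. Both results concern the window used for fitting, and a guarantee on unseen windows would be closer to how F³ is used.

## 4 Materials and Methods

**Gaussian estimates.** For $g\sim N(0,1)$, $t\ge 0$ and $\mu\in\mathbb R$, we have $\mathbb P(|g|>t)\le2\exp(-t^2/2)$. Completing the square gives

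$$
\mathbb E\exp(g^2/4)=\sqrt2,\qquad \mathbb E\exp\big(-(\mu+g)^2/2\big)=\exp(-\mu^2/4)/\sqrt2 .
$$

Now let $G\sim N(0,I_n)$ and $\mu\in\mathbb R^n$, and let $P_U$ be the orthogonal projection onto a fixed subspace $U$ of dimension $r$. Multiplying over an orthonormal basis of $U$ gives

$$
\mathbb E\exp\big(\|P_UG\|^2/4\big)=2^{r/2},\qquad
\mathbb E\exp\big(-\|P_U(\mu+G)\|^2/2\big)\le2^{-r/2}. \tag{4}
$$

---

# Supplementary Materials

## S.1 Proof of Theorem 1

Assume $M\ge3$, since otherwise there is nothing to prove. Write $k=|S|$ and $\hat k=k_{\hat{\mathcal B}}$. The number $k$ is deterministic, and $k\le R_{\rm den}$. Since $\lambda>8$, we have $\Lambda\ge(\sqrt\Lambda-1)^2\ge128\log M$.

**Thresholding in the oracle's basis.** Except with probability $2nM^{-64}\le1/M$, every coefficient of $\nu^-$ in $\mathcal B^*$ has magnitude at most $\sqrt\Lambda-1$. Thresholding in $\mathcal B^*$ then discards every atom outside $S$, so

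$$
\|x_{\mathcal B^*}-\xi^*\|^2+\Lambda k_{\mathcal B^*}
=\sum_{\varphi\in S}\min\big(\langle e^-,\varphi\rangle^2,\Lambda\big)\le\Lambda k. \tag{S1}
$$

**The oracle risks dominate the noise.** Let $d=\lfloor sk\rfloor$. By Eqn. 2, $A^*\xi^*$ lies in a subspace $V$ spanned by $d$ atoms, with repetitions allowed and $V=\{0\}$ if $d=0$. For that subspace, $R_{\rm dyn}\ge\|P_{V^\perp}\xi^+\|^2$. There are at most $M^d$ such subspaces. Summing over them and using Eqn. 4 gives

$$
\mathbb E\exp(-R_{\rm dyn}/2)\le M^d\,2^{-(n-d)/2},
\qquad\text{while}\qquad
\mathbb E\exp(\|\nu^+\|^2/4)=2^{n/2}.
$$

By Markov's inequality, except with probability $2/M$, neither exponential exceeds $M$ times its mean. Their product is then at most $M^{d+2}2^{d/2}\le M^{2d+2}$. Taking logarithms,

$$
\|\nu^+\|^2\le2R_{\rm dyn}+8(d+1)\log M\le2R_{\rm dyn}+(sk+1)\Lambda/16. \tag{S2}
$$

**Comparison with the oracle.** Eqns. S1 and S2 hold together with probability at least $1-3/M$. Write

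$$
e^+-A^*x_{\mathcal B^*}=\nu^++(\xi^+-A^*\xi^*)+A^*(\xi^*-x_{\mathcal B^*}).
$$

Minimality, the bound $\|A^*\|\le a$ and Eqn. S1 give

$$
\|e^+-\hat A\hat\xi^-\|^2+\Lambda\hat k\le J(A^*,\mathcal B^*)\le3\|\nu^+\|^2+3R_{\rm dyn}+3a^2\Lambda k .
$$

Therefore, using Eqn. S2 in the last line,

$$
\begin{aligned}
\|\xi^+-\hat A\hat\xi^-\|^2
&\le2\|\nu^+\|^2+2\|e^+-\hat A\hat\xi^-\|^2\\
&\le8\|\nu^+\|^2+6R_{\rm dyn}+6a^2\Lambda k-2\Lambda\hat k\\
&\le22R_{\rm dyn}+\big(6a^2+\tfrac s2\big)\Lambda k+\big(\tfrac12-2\hat k\big)\Lambda .
\end{aligned}
$$

If $k\ge1$ or $\hat k\ge1$, then $\frac12-2\hat k\le\frac{sk}2$, and the theorem follows from $k\le R_{\rm den}$. Otherwise $\hat\xi^-=\xi^*=0$, and the error equals $\|\xi^+\|^2=R_{\rm dyn}$. ∎

## S.2 Additional Results

### S.2.1 Proof of Proposition 2

Again assume $M\ge3$. By Eqn. 4 and Markov's inequality, the bound

$$
\|P_V\nu^+\|^2\le12j\log M
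$$

holds for all $j\ge 0$ and all subspaces $V$ spanned by $j$ atoms, except with probability

$$
\sum_{j\ge1}M^j\,2^{j/2}M^{-3j}=\frac{\sqrt2}{M^2-\sqrt2}\le\frac1M .
$$

Assume this event and Eqn. S1. Neither involves $\zeta$.

Put $y=\hat A\hat\xi^-$ and $z=A^*x_{\mathcal B^*}$, with errors $Y=\|\xi^+-y\|^2$ and $Z=\|\xi^+-z\|^2$. Expanding $J(\hat A,\hat{\mathcal B})\le J(A^*,\mathcal B^*)$ gives

$$
Y+\Lambda\hat k\le Z+\Lambda k_{\mathcal B^*}+2\langle\nu^+,y-z\rangle .
$$

By Eqn. 2, $y-z$ lies in a subspace $V$ spanned by at most $s(\hat k+k_{\mathcal B^*})$ atoms. Since $48s\log M\le\Lambda$,

$$
2\langle\nu^+,y-z\rangle\le4\|P_V\nu^+\|^2+\tfrac14\|y-z\|^2\le\Lambda(\hat k+k_{\mathcal B^*})+\tfrac12(Y+Z).
$$

Hence

$$
Y\le3Z+4\Lambda k_{\mathcal B^*}\le6R_{\rm dyn}+6a^2\big(\|x_{\mathcal B^*}-\xi^*\|^2+\Lambda k_{\mathcal B^*}\big),
$$

and Eqn. S1 finishes the proof. ∎

### S.2.2 Proof of Proposition 3

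**The library and the signal.** Let $\mathcal E=\{\delta_1,\dots,\delta_n\}$ be the standard basis, with $n\ge2q$. Put

$$
h=\sum_{j=1}^q(4\delta_{2j-1}+\delta_{2j}),\qquad w_j=\frac{\delta_{2j-1}-4\delta_{2j}}{\sqrt{17}}\quad(1\le j\le q).
$$

Complete $h/\|h\|,w_1,\dots,w_q$ to an orthonormal basis $\mathcal F$, and let $\mathcal L=\{\mathcal E,\mathcal F\}$. Since $n\le M\le2n$, we have $128\log n\le\Lambda\le3\lambda^2\log n$ for large $n$.

Take $\xi^-=\sqrt\Lambda\,h/2$. It is a multiple of one atom, so $R_{\rm den}\le1$. Also $\xi^+=0$ and $0\in\mathcal A$, so $R_{\rm dyn}=0$ and $e^+=\nu^+$.

With probability tending to one, both of the following hold.

1. Every coefficient of $\nu^-$ and $\nu^+$ in either basis has magnitude at most $\sqrt{3\log n}<\sqrt\Lambda/2$. The failure probability is at most $8n\cdot n^{-3/2}$.
2. At least $qs$ coordinates of $\nu^+$ have square at least $\log n$. Indeed, their number is binomial, with mean asymptotic to $\sqrt{2n/(\pi\log n)}$.

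On this event, thresholding in $\mathcal E$ keeps exactly the coordinates $1,3,\dots,2q-1$. Thus $k_{\mathcal E}=q$ and $\langle x_{\mathcal E},w_j\rangle\ge\sqrt{\Lambda/17}$. In the other basis, $k_{\mathcal F}\le1$.

**An operator that fits the noise.** Split $qs$ of the coordinates in item 2 into $q$ groups of size $s$. Let $u_j$ equal $\nu^+$ on the $j$th group and zero elsewhere, and define

$$
Av=\sum_{j=1}^q\frac{\langle v,w_j\rangle}{\langle x_{\mathcal E},w_j\rangle}\,u_j .
$$

The $u_j$ are orthogonal and the $w_j$ are orthonormal, so $\|A\|^2\le(17/\Lambda)\cdot3s\log n\le s$. Every atom is mapped to a multiple of a single $u_j$, so $N(Av)\le sN(v)$ for all $v$. Hence $A\in\mathcal A$. Since $Ax_{\mathcal E}=\sum_ju_j$ and $s\log n\ge2\Lambda$,

$$
J(A,\mathcal E)\le\|\nu^+\|^2-qs\log n+q\Lambda\le\|\nu^+\|^2-q\Lambda .
$$

**The error of the minimizer.** The fitted prediction $y=\hat A\hat\xi^-$ therefore satisfies $\|\nu^+-y\|^2\le\|\nu^+\|^2-q\Lambda$. It also has $N(y)\le s\hat k\le sq$. Item 1 and the Cauchy–Schwarz inequality give

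$$
q\Lambda\le2\langle\nu^+,y\rangle\le\sqrt{sq\Lambda}\,\|y\| .
$$

Thus $\|\xi^+-y\|^2=\|y\|^2\ge q\Lambda/s$. ∎
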